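# A Logarithmic Barrier for Adaptive Step-sizes in Mini-batch Training of Self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Vasudeva, Deora and Thrampoulidis (2024) proved that normalized gradient descent aligns the key-query matrix of a self-attention layer with the max-margin token separator at a polynomial rate, while a constant step-size can be logarithmically slow. Their theory is full-batch, but the experiments that motivate it use mini-batches. We show that the acceleration can be lost entirely when even one sequence is left out of each batch. On a dataset that meets their assumptions, every step-size rule in a broad class has directional error $\Omega(\log\log t/\log t)$ almost surely. The class contains stochastic normalized gradient descent, the stochastic Polyak step, clipping, and their moving-window versions. Constant-step SGD attains this bound up to a factor that can be made arbitrarily close to one. We also prove a sharp logarithmic lower bound that needs no regularity of the rule, and lower bounds for generic data.

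## 1 Introduction

Training a softmax attention layer teaches it which tokens to select. Tarzanagh et al. (2023a,b) described this process through a hard-margin problem whose solution $W_{\rm mm}$ separates the best token of each sequence from the others. Vasudeva, Deora and Thrampoulidis (2024), henceforth VDT, made the description quantitative. For nearly orthogonal tokens with equal non-optimal scores, they showed that normalized gradient descent (NGD) satisfies
$$
\mathrm{err}_t:=\Big\|\frac{W_t}{\|W_t\|}-\frac{W_{\rm mm}}{\|W_{\rm mm}\|}\Big\|=\widetilde O(t^{-1/2}).
$$
They gave an analogue for the Polyak step (PS), and an example on which a constant step-size has error $\Omega(1/\log t)$.

These guarantees use all $n$ sequences at every step. The optimizers that VDT run on language and vision data are the stochastic versions, SNGD and SPS, which compute their step-sizes from a batch of size $b<n$. This raises three questions.

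- **Q1:** *Does some mini-batch version of these rules keep a polynomial rate, at least when $b$ is close to $n$?*
- **Q2:** *If not, how much can be gained by adapting the step-size to the batch?*
- **Q3:** *Is the answer confined to special data or to well-behaved rules?*

**Contributions.** We answer Q1 and Q2 with one explicit dataset (Section 3), on which the rates are as follows.

| Step-size | Batch size | $\mathrm{err}_t$ |
|---|---|---|
| NGD or PS | $b=n$ | $\Theta(\log t/t)$ |
| SNGD or SPS, uncapped | any $b<n$ | $\Theta(1)$ |
| Constant | any $b<n$ | $\Theta(\log\log t/\log t)$ |
| **Any rule in our class with a bounded schedule** | any $b<n$ | $\Omega(\log\log t/\log t)$ |

The leading constants in the last two rows differ by a factor $1+1/\rho$, where $\rho>0$ is a free parameter of the dataset. The same comparison holds for growing schedules. On this dataset, the schedule determines the best achievable rate, and adapting to the batch gains at most that factor.

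Section 4 addresses Q3. With fixed batches, or with single samples under random reshuffling, we prove a sharp $1/\log t$ barrier for *every* function of the batch loss and gradient norm. For generic data we give two obstructions in terms of the dual variables of the hard-margin problem. One forces error of order $1/\log t$ infinitely often. The other forces error $\exp(-O(\sqrt{\log t}))$, and this scale is attained.

## 2 Preliminaries

Matrix norms are Frobenius norms, and $\Delta z_s:=z_{s+1}-z_s$. The positive constants $c,C$, and those hidden in $\asymp$, do not depend on time. In almost-sure statements they may depend on the sample path, unless we say otherwise.

The model is $\Phi(X;W)=u_*^\top X^\top\varphi(XWx_1)$. Here $X\in\mathbb R^{T\times d}$ has rows $x_\tau^\top$, $\varphi$ is the softmax, and the decoder $u_*$ is fixed. Sequence $i$ has label $y_i\in\{\pm1\}$, loss $\ell_i=\exp(-y_i\Phi(X_i;W))$ and token scores $\gamma_{i,\tau}=y_iu_*^\top x_{i,\tau}$. One token $\mathrm{opt}_i$ has the highest score. As in VDT's Assumption 2, the others share a score $\gamma_i$. Put $\ell_i^*=\exp(-\gamma_{i,\mathrm{opt}_i})$.

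For $k=(i,\tau)$ with $\tau\ne\mathrm{opt}_i$, define the *feature* and its *margin* by
$$
Z_k=(x_{i,\mathrm{opt}_i}-x_{i,\tau})x_{i,1}^\top,\qquad m_k(W)=\langle W,Z_k\rangle .
$$
We write $k\in S$ when $i\in S$. The matrix $W_{\rm mm}$ minimizes $\|W\|$ subject to $m_k(W)\ge1$ for all $k$. We assume these constraints are feasible.

Except in Theorem 2, the batches $B_t$ are independent uniform $b$-subsets of $[n]$. With $L_B=\frac1b\sum_{i\in B}\ell_i$, the iterates are
$$
W_{t+1}=W_t-\eta_t\nabla L_{B_t}(W_t), \tag{1}
$$
where $\eta_t$ is a function of $B_0,\dots,B_t$. The batch statistics are
$$
l_t=\frac1b\sum_{i\in B_t}\big(\ell_i(W_t)-\ell_i^*\big),\qquad g_t=\|\nabla L_{B_t}(W_t)\|.
$$
We call $\eta_tg_t$ the *step length*.

## 3 The Barrier at Every Batch Size

### 3.1 Setup

Fix $K\ge1$ and an integer $w\ge1$. The *window* at time $t$ consists of iterations $(t-w+1)_+,\dots,t$. Let $\hat l_t$ and $\hat g_t$ be the maxima of $l_s$ and $g_s$ over this window.

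**Definition 1.** The step-sizes follow a *$(K,w)$-rule* if
$$
K^{-1}\le\frac{\eta_t}{a_t\,h(\hat l_t,\hat g_t)}\le K,
$$
where the function $h:(0,\infty)^2\to(0,\infty)$ and the *schedule* $a_t>0$ satisfy:

1. $h(l',g')\le K\,h(l,g)$ whenever $l'/l$ and $g'/g$ lie in $[1/2,2]$;
2. $g\,h(g,g)\le K$ for $0<g\le1$;
3. $a_t$ is a function of the batches drawn before the window.

Set $A_t=\sum_{s<t}\max(1,a_s)$. Thus $A_t=t$ if the schedule never exceeds one.

Condition 2 says that $h$ is no more aggressive than normalization. No monotonicity or continuity is required. The class contains:

- SNGD, $h=\eta/g$, and SPS, $h=l/(2g^2)$, with or without the cap $\eta_{\max}$ used in VDT's experiments;
- clipping, and the rules $\eta/l$, $\eta/(g+\epsilon)$ and $\eta/g^\theta$ for $0\le\theta\le1$;
- all of these with decaying schedules, or applied to averages over the window;
- every step-size sequence confined between two positive constants, whatever its memory.

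**Example 1 (the dataset $\mathcal D_{n,\rho}$).** Let $n\ge2$, $\rho>0$, $d=T=2$ and $u_*=e_1$. All labels are $1$ and all second tokens are $0$. The first tokens are
$$
x_{1,1}=e_1,\qquad x_{i,1}=e_1+\lambda e_2\quad(i\ge2),\qquad\text{where }(1+\lambda^2)^2=1+\rho .
$$
The first sequence is VDT's own two-token example. Their near-orthogonality assumption holds because the non-optimal tokens vanish and all labels agree.

### 3.2 Main Results

**Theorem 1 (Lower bound).** *Run (1) on $\mathcal D_{n,\rho}$ from $W_0=0$, with any $b<n$ and any $(K,w)$-rule.*

*(a) Almost surely on the event that the step lengths are bounded,*
$$
\liminf_{t\to\infty}\ \frac{\log A_t}{\log\log A_t}\,\mathrm{err}_t\ \ge\ \frac{\sqrt\rho}{1+\rho}.
$$
*If $a_t\le1$ for all $t$, the step lengths are always bounded.*

*(b) Suppose $a_t\le1$ for all $t$ and $b\ge2$. For every $\kappa<\sqrt\rho/(1+\rho)$ and $\delta\in(0,1)$, there is $t_0=t_0(n,\rho,K,w,\kappa,\delta)$ such that, with probability at least $1-\delta$,*
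$$
\mathrm{err}_t\ge\kappa\,\frac{\log\log t}{\log t}\qquad\text{for all }t\ge t_0.
$$

The time $t_0$ does not depend on $h$ or on the schedule. For fixed $K$ and $w$, tuning the rule to a known training horizon therefore does not avoid the bound.

**Proposition 1 (Matching rates).** *On $\mathcal D_{n,\rho}$, from $W_0=0$, the following hold almost surely.*

*(a) Let $\eta_t=a_t$ be deterministic, positive and nondecreasing, with $\log(a_{t+1}/a_t)=O(1/\log t)$. For every $b$, the step lengths are bounded and*
$$
\limsup_{t\to\infty}\ \frac{\log A_t}{\log\log A_t}\,\mathrm{err}_t\ \le\ \frac1{\sqrt\rho}.
$$

*(b) For $b=n$, NGD and PS have $\mathrm{err}_t\asymp\log t/t$ as $t\to\infty$.*

*(c) For $b<n$, uncapped SNGD and SPS have $\liminf_t\mathrm{err}_t>0$.*

Part (a) includes constant step-sizes, polynomially growing ones, and $a_t=\exp(t^\theta)$ for $0<\theta<1$. For each of these schedules, the choice $h\equiv1$ is within a factor $1+1/\rho$ of the best rule with bounded step lengths. Theorem 1 also shows that error $O(t^{-\theta})$ requires $A_t\ge\exp(t^\theta)$ for large $t$, whatever $h$ is used.

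### 3.3 Remarks

**Momentum.** Add a heavy-ball term $\beta(W_t-W_{t-1})$ to (1), with $0\le\beta<1$ and $W_{-1}=0$. Theorem 1(a) still holds, with its constant multiplied by $1-\beta$ (Appendix A.4).

**Linear classification.** The proofs use the loss only through the estimates (2) in the Appendix. They therefore apply unchanged to exponential and logistic regression on the points $Z_1,\dots,Z_n$.

**Scope.** The results concern the direction of $W_t$, so they do not conflict with the faster decrease of training loss that VDT observe. Definition 1 excludes coordinate-wise methods such as Adam. It also does not cover general rules with unbounded memory, such as the cap proportional to the previous step-size in Loizou et al. (2021).

### 3.4 Proof Sketch of Theorem 1

Take $a_t=1$. Let $r$ be the margin of sequence 1, and $r+q$ the common margin of the others. The error is roughly proportional to $q/r$. Up to constants, a rule assigns a step length $e^{-f(m)}$ to a batch whose smallest margin is $m$.

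Batches that contain sequence 1 increase $r$ by about $e^{-f(r)}$. Batches that miss it increase $q$ by about $e^{-f(r+q)}$, and no step decreases $q$. Hence
$$
dq/dr\gtrsim e^{-(f(r+q)-f(r))}.
$$
To keep $q$ small, $f$ must rise quickly. But steps shorter than $1/t$ have bounded total effect by time $t$, so $f$ can be truncated to $[0,\log t]$. The differences $f(r+q)-f(r)$ then telescope, and their average is $O(1+(q/r)\log t)$. Jensen's inequality gives $q/r\gtrsim t^{-Cq/r}$, which forces $q/r\gtrsim\log\log t/\log t$. Appendix A gives the full proof.

## 4 Arbitrary Rules and Generic Data

Theorem 1 asks for some regularity of $h$. Its dataset is also degenerate, because sequences $2,\dots,n$ lie on the margin but carry no dual weight. We now remove each restriction.

### 4.1 Setup

**Example 2 (fixed batches).** Let $R\ge2$ be an integer, $n=(R+1)b$, $d=T=2$ and $u_*=e_1+e_2$, with all labels $1$. One batch consists of $b$ copies of the sequence $(e_1,0)$. Each of the other $R$ batches consists of $b$ copies of $(e_2,0)$. Every epoch visits each batch once, in any order. For $b=1$ this includes random reshuffling.

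**Condition 1 (generic data).** The features $Z_k$ are linearly independent, and $W_0$ is not in their span.

Under Condition 1, $W_{\rm mm}=\sum_k\alpha_kZ_k$ for unique dual variables $\alpha_k\ge0$. A sequence is *active* if one of its dual variables is positive. Define
$$
\pi(S)=\frac{\sum_{k\in S}\alpha_k\|Z_k\|}{\sum_k\alpha_k\|Z_k\|},\qquad
\chi=\max_c\frac{\sum_kc_k\|Z_k\|}{\|\sum_kc_kZ_k\|},
$$
where the maximum is over nonzero $c\ge0$ supported on a single batch. The number $\pi(S)$ is the share of $W_{\rm mm}$ supplied by the sequences in $S$. If $T=2$ and $b=1$, then $\chi=1$.

A *monotone rule* sets $\eta_t=a_t\psi(g_t)/g_t$, where $a_t\in(0,1]$ is deterministic and $\psi:(0,\infty)\to(0,K]$ is nondecreasing. Clipping and SNGD, capped or not, are examples.

### 4.2 Main Results

**Theorem 2 (No regularity).** *In Example 2, let $W_0=\nu e_1e_2^\top$ with $\nu\ne0$. For every function $h:(0,\infty)^2\to[0,\infty)$, the rule $\eta_t=h(l_t,g_t)$ satisfies*
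$$
\limsup_{t\to\infty}\ \mathrm{err}_t\log t\ \ge\ \tfrac12\log R .
$$
*For a constant positive step-size, $\mathrm{err}_t\log t\to\big(\frac14\log^2R+\frac12\nu^2\big)^{1/2}$.*

As the initialization shrinks, constant-step SGD thus attains the optimal leading constant among all such rules.

**Theorem 3 (Oversampled sequences).** *Assume Condition 1. Suppose a set $S$ of active sequences satisfies $\chi\,\pi(S)<\Pr(B_t\subseteq S)$. There is $c>0$, depending only on the data, $b$, $W_0$ and $K$, such that every monotone rule has*
$$
\limsup_{t\to\infty}\ \mathrm{err}_t\log t\ge c\qquad\text{almost surely.}
$$

**Theorem 4 (Inactive sequences).** *Assume Condition 1, and suppose at least $b$ sequences are inactive. There is $C$, depending only on the data, such that every monotone rule almost surely has*
$$
\mathrm{err}_t\ge\exp\big(-C\sqrt{\log t}\big)
$$
*infinitely often. If $\mathrm{err}_t\to0$, this holds for all large $t$. On one dataset satisfying these hypotheses, a monotone rule achieves $\mathrm{err}_t=O(e^{-\sqrt{\log t}})$ almost surely.*

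**Corollary 1.** *Let $T=2$, $b=1$ and $d\ge n\ge2$, and fix the labels and $u_*\ne0$. For Lebesgue-almost every choice of tokens and $W_0$, every monotone rule almost surely has $\limsup_t t^\theta\,\mathrm{err}_t=\infty$ for all $\theta>0$.*

## 5 Related Work

**Full-batch rates.** For linear classification, Soudry et al. (2018) proved directional convergence at rate $1/\log t$ on generic data, and $\log\log t/\log t$ when support vectors with zero dual weight are allowed. Example 1 uses their degeneracy. Its layout, one example together with $n-1$ copies of another, also appears in a lower bound of Ji and Telgarsky (2021). That paper and Wang et al. (2024) give tight rates for full-batch gradient descent and its loss-normalized version.

The closest precedent for optimizing over a class of methods is Nacson et al. (2019a). They compare losses with regular, non-oscillating tails under fixed-step, full-batch gradient descent, and find that exponential tails give the best margin rate. Our function $f$ plays the role of their log-tail, and the profile that attains Theorem 4 corresponds to one of the tails they list. Theorem 1 allows oscillating profiles, batch-dependent normalization, finite memory and growing schedules, and it holds at every batch size below $n$.

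**Mini-batch methods.** Nacson et al. (2019b) showed that constant-step SGD retains the max-margin bias. Baek et al. (2025) showed that per-sample Adam can depart from its full-batch bias. Li et al. (2026) gave counterexamples for mini-batch normalized steepest descent, and recovered the bias through variance reduction. Proposition 1(c) is an instance of the failure they identified. These counterexamples concern particular algorithms and leave open whether another step-size rule is both consistent and fast. We know of no earlier directional lower bound for a general class of mini-batch rules.

## 6 Conclusion and Future Work

The acceleration proved by VDT does not extend to mini-batch rules that adapt to a fixed window of batch statistics under a bounded schedule. On our examples, no such rule improves substantially on constant-step SGD. Two questions remain. Theorems 3 and 4 give sufficient conditions for slow convergence, and we do not know the optimal rate for every dataset and batch size. We also do not know how the barrier changes when the decoder is trained jointly.

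## References

- B. Baek, M. Song, C. Yun (2025). Implicit bias of per-sample Adam on separable data: departure from the full-batch regime.
- Z. Ji, M. Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. arXiv:1906.04540.
- J. Li, X. Tang, D. Zou (2026). The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien (2021). Stochastic Polyak step-size for SGD. arXiv:2002.10542.
- M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry (2019a). Convergence of gradient descent on separable data. arXiv:1803.01905.
- M. S. Nacson, N. Srebro, D. Soudry (2019b). Stochastic gradient descent on separable data. arXiv:1806.01796.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. JMLR 19.
- D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak (2023a). Max-margin token selection in attention mechanism. arXiv:2306.13596.
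- D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak (2023b). Transformers as support vector machines. arXiv:2308.16898.
- B. Vasudeva, P. Deora, C. Thrampoulidis (2024). Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
- M. Wang, Z. Min, L. Wu (2024). Achieving margin maximization exponentially fast via progressive norm rescaling. arXiv:2311.14387.
- D. Williams (1991). *Probability with Martingales.* Cambridge University Press.

# Appendix

## A The Barrier at Every Batch Size

### A.1 Key Lemmas

The attention weight of the optimal token is $\varphi_i=(1+\sum_{\tau\ne\mathrm{opt}_i}e^{-m_{i,\tau}})^{-1}$, and $\ell_i=\exp(-\gamma_i-(\gamma_{i,\mathrm{opt}_i}-\gamma_i)\varphi_i)$. Hence
$$
-\nabla\ell_i=\sum_{\tau\ne\mathrm{opt}_i}\omega_{i,\tau}Z_{i,\tau},\qquad
\omega_{i,\tau}=\ell_i\,(\gamma_{i,\mathrm{opt}_i}-\gamma_i)\,\varphi_i^2\,e^{-m_{i,\tau}}>0 .
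$$
Also $\ell_i-\ell_i^*\asymp1-\varphi_i$. For $c\ge0$ we have $\|\sum c_kZ_k\|\asymp\sum c_k$, by the triangle inequality and by pairing with $W_{\rm mm}$. When all margins are nonnegative, $\varphi_i\in[1/T,1]$, and so
$$
\omega_k\asymp e^{-m_k},\qquad l_t\asymp g_t\asymp\exp\Big(-\min_{k\in B_t}m_k(W_t)\Big). \tag{2}
$$
The constants in (2) depend only on the data.

For a $(K,w)$-rule, define its *profile*
$$
\sigma(m)=K^{-1}e^{-\lfloor m\rfloor}\,h\big(e^{-\lfloor m\rfloor},e^{-\lfloor m\rfloor}\big)\in(0,1],\qquad m\ge0 .
$$
By condition 1 of Definition 1, $\sigma(m)\asymp\sigma(m')$ whenever $|m-m'|$ is bounded.

**Lemma 1.** *Suppose all margins are nonnegative at all times.*

*(a) If $a_t\le1$, the step lengths are bounded by a constant depending only on $K$ and the data.*

*(b) Suppose $\|\Delta W_t\|$ is bounded. Let $\mu_t$ be the smallest margin at $W_t$ among the sequences drawn in the window. Then $\eta_tg_t\le Ca_t\sigma(\mu_t)$. If $\mu_t$ is attained in $B_t$, then $\eta_tg_t\asymp a_t\sigma(\mu_t)$.*

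*Proof.* By (2), $\hat l_t\asymp\hat g_t\le C$. If $a_t\le1$, conditions 1 and 2 give $\eta_tg_t\le K\hat g_th(\hat l_t,\hat g_t)\le C$. This proves (a).

In (b), margins change by $O(1)$ within a window, so $\hat l_t\asymp\hat g_t\asymp e^{-\mu_t}$. Condition 1 gives $\eta_t\asymp a_te^{\mu_t}\sigma(\mu_t)$. Multiply by $g_t$ and use (2). ∎

**Lemma 2.** *Fix a nonempty family of batches. Let $F_s$ be the event that every batch in the window at time $s$ belongs to this family. Let $v_s\ge0$ be a function of the batches drawn before that window, and put $p=\binom nb^{-w}$.*

*(a) If $v_s\le M$ for all $s$, then with probability at least $1-\delta$,*
$$
\frac p2\sum_{s<t}v_s\le\sum_{s<t}v_s1_{F_s}+Mw\log\frac w\delta\qquad\text{for all }t.
$$

*(b) Almost surely on $\{\sup_sv_s1_{F_s}<\infty\}$, we have $\sum_{s<t}v_s\le C(1+\sum_{s<t}v_s1_{F_s})$ for all $t$.*

*Proof.* For (a), rescale so that $M=1$. Then
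$$
\mathbb E\big[e^{-v_s1_{F_s}}\mid B_0,\dots,B_{s-w}\big]\le1-p(1-e^{-v_s})\le e^{-pv_s/2}.
$$
Along each residue class of $s$ modulo $w$, the process $\exp\sum(pv_s/2-v_s1_{F_s})$ is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $w/\delta$ with probability at most $\delta/w$. Take a union bound and add the $w$ resulting inequalities.

For (b), apply (a) to $1[v_s>M]$ and to $\min(v_s,M)$ for every positive integer $M$, letting $\delta\to0$. Choose $M\ge\sup_sv_s1_{F_s}$. The first application shows that only finitely many $v_s$ exceed $M$. The second then gives the claim. ∎

### A.2 Proof of Theorem 1

On $\mathcal D_{n,\rho}$ the features are $Z_i=x_{i,1}x_{i,1}^\top$. We have $\|Z_1\|=1$, and for $i\ge2$,
$$
Z_i=Z_1+V,\qquad V\perp Z_1,\qquad\|V\|^2=\rho .
$$
The matrix $Z_1$ is the minimum-norm solution of the first constraint and satisfies the others, so $W_{\rm mm}=Z_1$.

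Write $W_t=r_tZ_1+q_tV/\rho$. The margins are $r_t$ and $r_t+q_t$. Both $r_t$ and $q_t$ start at zero and are nondecreasing, so Lemma 1 applies. Its part (a) gives the last sentence of Theorem 1(a).

For $t\ge1$, put $\epsilon_t=q_t/r_t$ and $H_t=\log A_t\ge\log t$. The angle $\vartheta_t$ between $W_t$ and $W_{\rm mm}$ satisfies
$$
\tan\vartheta_t=\epsilon_t/\sqrt\rho,\qquad\mathrm{err}_t=2\sin(\vartheta_t/2). \tag{3}
$$
It thus suffices to prove $\liminf_t\epsilon_tH_t/\log H_t\ge\rho/(1+\rho)$. We work on the event that the step lengths are bounded.

Call iteration $s$ *blind* if sequence 1 does not occur in its window. On a blind iteration the update is a multiple of $Z_1+V$. Lemma 1(b) gives
$$
\begin{aligned}
\Delta q_s=\rho\,\Delta r_s&\asymp a_s\sigma(r_s+q_s)&&\text{if $s$ is blind},\\
\Delta r_s&\le Ca_s\sigma(r_s)&&\text{otherwise}.
\end{aligned} \tag{4}
$$

**Step 1: sampling.** Let $s'=(s-w+1)_+$ and $v_s=a_s\sigma(r_{s'}+q_{s'})$. This quantity is determined before the window, and $v_s\asymp a_s\sigma(r_s+q_s)$. On blind iterations $v_s\le C\Delta q_s$, which is bounded. Lemma 2(b) gives
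$$
\sum_{s<t}a_s\sigma(r_s+q_s)\le C(1+q_t). \tag{5}
$$

**Step 2: truncation.** Fix $t$ and set $f=\min(-\log\sigma,H_t)$. Then $0\le f\le H_t$ and $\sigma\le e^{-f}\le\sigma+1/A_t$. Let $\mathcal N$ be the set of non-blind iterations before $t$. By (4), (5) and $\sum_{s<t}a_s\le A_t$,
$$
\sum_{s\in\mathcal N}\Delta r_s\,e^{f(r_s)-f(r_s+q_s)}\le C\sum_{s<t}a_se^{-f(r_s+q_s)}\le C(1+q_t). \tag{6}
$$

**Step 3: telescoping.** Over the interval crossed by a margin in one step, $f$ varies by at most a constant independent of $t$. Since $f\ge0$ and $\Delta r_s\le\Delta r_s+\Delta q_s$,
$$
\sum_{s\in\mathcal N}\Delta r_s\,f(r_s+q_s)\le\int_0^{r_t+q_t}f+C(r_t+q_t).
$$
By (4), blind iterations contribute at most $q_t/\rho$ to $r_t$. Therefore
$$
\sum_{s\in\mathcal N}\Delta r_s\,f(r_s)\ge\int_0^{r_t}f-Cr_t-H_tq_t/\rho .
$$
Subtracting, and using $f\le H_t$ on $[r_t,r_t+q_t]$, we obtain
$$
\sum_{s\in\mathcal N}\Delta r_s\big(f(r_s+q_s)-f(r_s)\big)\le(1+1/\rho)H_tq_t+C(r_t+q_t). \tag{7}
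$$

**Step 4: Jensen's inequality.** Suppose $\epsilon_t\le\rho/2$. The weights $\Delta r_s$, $s\in\mathcal N$, have total at least $r_t(1-\epsilon_t/\rho)\ge r_t/2$. Apply Jensen's inequality to the left side of (6) and use (7). This yields
$$
C\,\frac{1+q_t}{r_t}\ge\exp\Big(-\frac{1+\rho}{\rho-\epsilon_t}\,\epsilon_tH_t\Big). \tag{8}
$$
Almost surely some iteration is blind, so $q_t$ is eventually bounded below by a positive constant. The left side of (8) is then at most $C\epsilon_t$.

Fix $0<\kappa_1<\rho/(1+\rho)$, and suppose $\epsilon_t\le\kappa_1\log H_t/H_t$ with $t$ large. The right side of (8) is at least $H_t^{-\kappa_2}$ for a fixed $\kappa_2<1$. The left side is $O(\log H_t/H_t)$. This is impossible for large $t$, which proves (a).

For (b), use Lemma 2(a) with $M=1$ in Step 1. On its event, all constants in (8) depend only on $n,\rho,K,w,\delta$. Since $b\ge2$, every batch contains a sequence $i\ge2$, and (2) gives $\Delta q_s\ge ce^{-q_s}\Delta r_s$. Hence $e^{q_t}\ge1+cr_t$, and
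$$
q_t\ge\log(1+c)\min(1,r_t).
$$
If $r_t\le1$, then $\epsilon_t$ is bounded below by a constant. Otherwise $q_t$ is, and the preceding contradiction holds beyond a deterministic $t_0$. ∎

### A.3 Proof of Proposition 1

(a) Call $s$ a *hit* if $1\in B_s$. On a hit, (2) gives $\Delta r_s\ge ca_se^{-r_s}$, so $e^{r_{s+1}}-e^{r_s}\ge ca_s$. Thus
$$
e^{r_t}\ge1+c\sum_{\text{hits }s<t}a_s .
$$
By Borel–Cantelli, for all large $t$ the last hit $s<t$ satisfies $t-s\le C\log t$. The growth assumption then gives $a_t\le Ca_s$.

It follows that $a_t\le Ce^{r_t}$, so the step lengths are bounded. Charging each iteration to the preceding hit also gives $A_t\le Ce^{r_t}\log t$. Since $A_t\ge t$, we get $r_t\ge(1-o(1))\log A_t$.

Next, $\Delta q_s\le Ca_se^{-r_s-q_s}\le C$, so $e^{q_{s+1}}-e^{q_s}\le Ca_se^{-r_s}$. Apply Lemma 2(b) with $w=1$, $v_s=a_se^{-r_s}$ and $F_s=\{1\in B_s\}$. As $v_s1_{F_s}\le C\Delta r_s$, we obtain $e^{q_t}\le C(1+r_t)$. Therefore
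$$
\epsilon_t\le\frac{\log(C(1+r_t))}{r_t}\le(1+o(1))\frac{\log\log A_t}{\log A_t},
$$
and (3) finishes the proof.

(b) By (2), both rules have $\eta_t\asymp e^{r_t}$. Hence $\Delta r_t\asymp1$ and $\Delta q_t\asymp e^{-q_t}$. This gives $r_t\asymp t$ and $q_t=\log t+O(1)$.

(c) All step lengths are $\asymp1$, so $r_t\le Ct$. A positive fraction of the batches miss sequence 1, so $q_t\ge ct$ eventually. ∎

### A.4 Momentum

With the heavy-ball term,
$$
W_t=-\sum_{s<t}\frac{1-\beta^{t-s}}{1-\beta}\,\eta_s\nabla L_{B_s}(W_s).
$$
Let $\widetilde W_t$ be the same sum with every weight equal to $1/(1-\beta)$, and let $\tilde r_t,\tilde q_t$ be its coordinates. All margins remain nonnegative.

If $\eta_tg_t$ is bounded, then so are $\|\Delta W_t\|$ and $\|W_t-\widetilde W_t\|$. Lemma 1 therefore gives (4) for $\tilde r_t,\tilde q_t$, and Steps 1–4 apply to these coordinates. Comparing the weights gives $q_t/r_t\ge(1-\beta)\tilde q_t/\tilde r_t$. ∎

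## B Arbitrary Rules and Generic Data

### B.1 Proof of Theorem 2

Here $W_{\rm mm}=I_2$, and the two margins are the diagonal entries of $W_t$. Each entry is changed only by its own batches, and both are updated by the same scalar map. Let $M(k)$ be the result of applying this map $k$ times to $0$. The sequence $M(k)$ is nondecreasing. After $k$ epochs, the angle to $W_{\rm mm}$ satisfies
$$
\sin^2\vartheta=\frac{\frac12(M(Rk)-M(k))^2+\nu^2}{M(k)^2+M(Rk)^2+\nu^2}. \tag{9}
$$

Suppose the lower bound fails. Since $\sin\vartheta\le\mathrm{err}$, there is $\kappa\in(0,1)$ such that $\sin\vartheta\le\kappa/(2j)$ after $R^j$ epochs, for all large $j$. Put $M_j=M(R^j)$. The denominator in (9) is at most $2M_{j+1}^2+\nu^2$.

The term $\nu^2$ in the numerator forces $M_{j+1}\ge cj$. The other term then forces
$$
1-M_j/M_{j+1}\le(\kappa+o(1))/j .
$$
Multiplying these bounds gives $M_j\le j^{\kappa+o(1)}$, a contradiction.

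For a constant step-size $\eta$, we have $M(k)\to\infty$. The gradient weight satisfies $e^m\omega(m)\to1/e$, so $e^{M(k+1)}-e^{M(k)}\to\eta/e$. Hence $M(k)=\log(\eta k/e)+o(1)$. During epoch $k$ the two visit counts are $k+O(1)$ and $Rk+O(1)$. Substituting in (9) gives the stated limit. ∎

### B.2 Common Estimates for Theorems 3 and 4

Both lower bounds are immediate if $\mathrm{err}_t\not\to0$, so we work on the event $\mathrm{err}_t\to0$. All margins are then eventually nonnegative.

Write $W_t=W_0+\sum_kc_{t,k}Z_k$, where each $c_{t,k}$ starts at zero and is nondecreasing. Set $Q=\sum_k\alpha_k\|Z_k\|$ and
$$
z_t=\frac1Q\sum_kc_{t,k}\|Z_k\|,\qquad
z_t^S=\frac1Q\sum_{k\in S}c_{t,k}\|Z_k\|,\qquad
D_t=\operatorname{dist}(W_t,\mathbb RW_{\rm mm}).
$$
By Condition 1, $D_t\ge D_*:=\operatorname{dist}(W_0,\operatorname{span}\{Z_k\})>0$. Also $D_t\le\|W_t\|\,\mathrm{err}_t$ and $\|W_t\|\le\|W_0\|+Qz_t$. Hence $z_t\to\infty$, and eventually
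$$
D_t/z_t\le2Q\,\mathrm{err}_t . \tag{10}
$$

Let $\lambda_tW_{\rm mm}$ be the projection of $W_t$ onto $\mathbb RW_{\rm mm}$. Then
$$
\Big\|\sum_k(c_{t,k}-\lambda_t\alpha_k)Z_k\Big\|\le D_t+\|W_0\|\le CD_t .
$$
Linear independence gives $|c_{t,k}-\lambda_t\alpha_k|\le CD_t$. Consequently $|z_t-\lambda_t|\le CD_t$, and
$$
\|W_t-z_tW_{\rm mm}\|\le CD_t,\qquad|z_t^S-\pi(S)z_t|\le CD_t . \tag{11}
$$
These constants depend only on the data and $W_0$.

For a monotone rule, redefine the profile as $\sigma(m)=\psi(e^{-m})/K$, which is nonincreasing on $\mathbb R$. The step length is $Ka_s\sigma(-\log g_s)$. Put $J=\chi K/Q$. The definition of $\chi$ and the triangle inequality give
$$
\Delta z_s\le Ja_s\sigma(-\log g_s)\le J,\qquad
\Delta z_s^S\ge\frac J\chi\,a_s\sigma(-\log g_s)\,1[B_s\subseteq S]. \tag{12}
$$
At horizon $t$, let $f=\min(-\log\sigma,\log t)$. This function is nondecreasing, takes values in $[0,\log t]$, and satisfies $\sigma\le e^{-f}\le\sigma+1/t$.

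### B.3 Proof of Theorem 3

Every margin of $W_{\rm mm}$ is at least $1$, and each active sequence has a margin equal to $1$. By (2), (11) and $D_s\ge D_*$, there is a deterministic $C_0$ such that, for all $s$ beyond some $t_0$,
$$
-\log g_s\ge z_s-C_0D_s,\qquad\text{and}\qquad-\log g_s\le z_s+C_0D_s\ \text{ if }B_s\subseteq S.
$$

Let $p=\Pr(B_s\subseteq S)$ and $v_s=Ja_s\sigma(z_s+C_0D_s)$. The martingale $\sum_{s<t}v_s(1[B_s\subseteq S]-p)$ has predictable quadratic variation at most $J\sum_{s<t}v_s$. Almost surely, a square-integrable martingale converges if this variation stays finite, and is little-o of it otherwise (Williams, 1991, §§12.13–12.14).

By (12), it follows that $\chi z_t^S\ge(p-o(1))\sum_{s<t}v_s-O(1)$. By (10) and (11), $z_t^S/z_t\to\pi(S)$. Hence
$$
\sum_{s<t}v_s\le\big(\chi\pi(S)/p+o(1)\big)z_t . \tag{13}
$$

After enlarging $t_0$, there are infinitely many $t$ with $\max_{t_0\le s\le t}D_s\le2D_t$. If $D_t$ is unbounded, take its record times. Otherwise take times at which it approaches its positive limit superior. For such a $t$, put $\xi=2C_0D_t$. By (12) and monotonicity,
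$$
\sum_{t_0\le s<t}\Delta z_s\,e^{f(z_s-\xi)-f(z_s+\xi)}\le\sum_{t_0\le s<t}Ja_se^{-f(z_s+\xi)}\le\sum_{s<t}v_s+J .
$$
Since $\Delta z_s\le J$, monotonicity also gives
$$
\sum_{t_0\le s<t}\Delta z_s\big(f(z_s+\xi)-f(z_s-\xi)\big)
\le\int_{z_{t_0}}^{z_t}\big(f(z+\xi)-f(z-\xi-J)\big)\,dz\le(2\xi+J)\log t .
$$
Jensen's inequality and (13) now yield
$$
\frac{\chi\pi(S)}p+o(1)\ge\exp\Big(-\frac{(2\xi+J)\log t}{z_t-z_{t_0}}\Big).
$$
Finally, $2\xi+J\le(4C_0+J/D_*)D_t$. By (10),
$$
\limsup_t\ \mathrm{err}_t\log t\ \ge\ \frac{\log\big(p/(\chi\pi(S))\big)}{2Q\,(4C_0+J/D_*)}>0 .\qquad∎
$$

### B.4 Proof of Theorem 4

**Lower bound.** Let $S$ consist of $b$ inactive sequences. Then $\pi(S)=0$, and (11) gives $z_t^S\le CD_t$. Put $\Gamma=2\max_km_k(W_{\rm mm})\ge2$. By (2), (10) and (11), we have $-\log g_s\in[z_s/\Gamma,\Gamma z_s]$ for all $s$ beyond some $t_0$.

Lemma 2(b) with $w=1$, together with (12), gives
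$$
\sum_{s<t}a_s\sigma(\Gamma z_s)\le C(1+z_t^S)\le CD_t .
$$
Using (12) again, and $e^{-f}\le\sigma+1/t$, we obtain
$$
\sum_{t_0\le s<t}\Delta z_s\,e^{f(z_s/\Gamma)-f(\Gamma z_s)}\le CD_t . \tag{14}
$$

Let $N=\lceil\sqrt{\log t}\,\rceil$ and $\zeta_j=z_t\Gamma^{-3j}$. If $\zeta_N\le z_{t_0}+J$, then $D_t/z_t\ge c\Gamma^{-3N}$, because $D_t\ge D_*$.

Otherwise, choose $1\le j\le N$ with $f(\zeta_{j-1})-f(\zeta_j)\le\sqrt{\log t}$. Such a $j$ exists because these differences sum to at most $\log t$. Consider the iterations with $z_s\in[\Gamma\zeta_j,\Gamma^2\zeta_j)$. They lie in $[t_0,t)$, and their increments $\Delta z_s$ total at least
$$
(\Gamma^2-\Gamma)\zeta_j-J\ge\zeta_N .
$$
For each of them, the exponential factor in (14) is at least $e^{-\sqrt{\log t}}$.

In both cases, $D_t/z_t\ge c\,\Gamma^{-3N}e^{-\sqrt{\log t}}$. By (10), the lower bound holds for all large $t$ with $C=2+3\log\Gamma$.

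**Attainment.** Take $n=d=T=2$, $b=1$ and $u_*=e_1$, with labels $1$ and zero second tokens. Let the first tokens be $e_1$ and $\sqrt2e_1+e_2$, and let $W_0=e_1e_2^\top-e_2e_1^\top$.

The features are symmetric, so $W_0$ is orthogonal to both, and Condition 1 holds. Since $\langle Z_1,Z_2\rangle=2$, we have $W_{\rm mm}=Z_1$, and sequence 2 is inactive. If $r_t$ is the margin of sequence 1, the margin of sequence 2 is at least $2r_t$.

Use $a_t=1$ and $\psi(g)=\exp\big(-(\log\log(e+1/g))^2\big)$. Put $\Psi(r)=\exp(-\log^2(1+r))$. The function $\log^2$ is Lipschitz on $[1,\infty)$, so by (2) a step on sequence 1 has $\Delta r_s\asymp\Psi(r_s)$. A step on sequence 2 has length at most
$$
C\Psi(2r_s)\le Cv_s,\qquad v_s:=\Psi(r_s)(1+r_s)^{-2\log2}.
$$
Since $2\log2>1$ and the increments $\Delta r_s$ are bounded,
$$
\sum_sv_s1[B_s=\{1\}]\le C\sum_s\Delta r_s(1+r_s)^{-2\log2}<\infty .
$$
Lemma 2(b) gives $\sum_sv_s<\infty$. The steps on sequence 2 thus have finite total length, and $D_t$ is bounded.

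Asymptotically half of the steps use sequence 1, and $\Psi$ is decreasing. Hence $r_t\ge ct\,\Psi(r_t)$ eventually. Taking logarithms gives $\log(1+r_t)\ge\sqrt{\log t}-O(1)$. Therefore $\mathrm{err}_t\le D_t/r_t=O(e^{-\sqrt{\log t}})$. ∎

### B.5 Proof of Corollary 1

For almost every choice of tokens, the queries $x_{i,1}$ are linearly independent and each sequence has two distinct scores. The features are then linearly independent, so the constraints are feasible. Since $n<d^2$, Condition 1 holds for almost every $W_0$.

If some sequence is inactive, apply Theorem 4. Otherwise $\alpha=G^{-1}\mathbf 1$, where $G$ is the Gram matrix of the features. For each of the finitely many choices of optimal tokens,
$$
\alpha_1^2\|Z_1\|^2-\alpha_2^2\|Z_2\|^2
$$
is a rational function of the tokens. It is not identically zero, because for orthogonal features it equals $\|Z_1\|^{-2}-\|Z_2\|^{-2}$. So for almost every dataset in this case, the shares $\pi(\{i\})$ are not all equal, and one of them is below $1/n$. Theorem 3 applies with $S=\{i\}$ and $\chi=1$. ∎
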